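\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}
\title{Fewest Options First: Envy-Free Allocations for Binary Graphical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fewest Options First}
\institute{}
\maketitle

\begin{abstract}
We revisit envy-free allocation for additive graphical valuations, in which the agents are the vertices of a simple graph, the items are its edges, and only the endpoints of an edge can value it. Misra and Sethia proved that, when all values are $0$ or $1$, one can decide in polynomial time whether an envy-free allocation exists, and find one if so. Their proof and its later extensions classify the components of an auxiliary graph. We give a shorter proof that needs neither this classification nor a matching subroutine. Each agent gets one turn to pick an item she likes, and the next turn always goes to an agent with the fewest options. If this ever fails, the agents called so far outnumber the items they like. The rule runs in linear time. On the same binary instances it also yields an EFX allocation of maximum utilitarian welfare.
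\end{abstract}

\section{Introduction}

A division of $m$ indivisible items among $n$ agents is \emph{envy-free} (EF) if nobody prefers another agent's share to her own. Such a division need not exist, and recognizing the instances that have one is NP-complete already for binary additive valuations~\cite{AGMW}. It is therefore natural to restrict who may value what.

In the \emph{graphical valuations} of Christodoulou et al.~\cite{CFKS}, each item is an edge of a simple graph on the agents and is of interest only to its endpoints. Misra and Sethia~\cite{MS} studied envy-freeness in this model. Their leading result~\cite[Theorem~2]{MS} is that the binary case becomes solvable in polynomial time. The purpose of this note is to simplify its proof.

The original proof first passes from allocations to orientations. It then removes the edges that are not valued by both endpoints, marks the agents satisfied in the process, and splits the remaining graph into components. A tree component is rooted at a marked agent if it has one. In any other component, a cycle is found, oriented and contracted, and a spanning tree of the result is oriented. We show that all of these steps can be dropped.

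\paragraph{Our Contributions.} All our results concern additive valuations on simple graphs.

\begin{itemize}
\item We prove the theorem of Misra and Sethia for all $\{0,1\}$-graphical instances, symmetric or not, with running time $O(n+m)$ (Theorem~\ref{thm:main}). The algorithm is a single greedy loop. Its correctness follows from one invariant (Lemma~\ref{lem:safe}) and the pigeonhole principle. The proof involves no paths, cycles, trees or components, and it invokes no earlier result.

\item For each integer $d\geq 2$, the same argument covers $\{0,1,d\}$-graphical instances of maximum degree at most $d$ (Corollary~\ref{cor:d}). Padding a known reduction shows that the problem is NP-complete at maximum degree $d+1$ (Theorem~\ref{thm:hard}). This also recovers the hardness result of~\cite[Theorem~3]{MS}.

\item For $\{0,1\}$-graphical instances, the same loop produces an EFX allocation of maximum utilitarian welfare (Theorem~\ref{thm:efx}), which reproves~\cite[Theorem~6]{MS}.
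\end{itemize}

\paragraph{Additional Related Work.} The closest later results are due to Li et al.~\cite[Lemma~3]{LSSX} and Kanellopoulos et al.~\cite[Theorems~5 and~6]{KNPSV}. Both characterize the binary instances that have an EF orientation by requiring each component to have one of four properties, such as containing a cycle of mutually valued edges. Both build the orientation outwards from the structure that witnesses the property. Their results extend to multigraphs, which ours do not, and the running time $O(n+m)$ already appears in~\cite{KNPSV}. On simple graphs, their case distinction is essentially that of~\cite{MS}.

One could also reduce the problem to bipartite matching, as Sun et al.~\cite[Theorem~3.2]{SWL} do for proportional orientations. That leaves the work to a general matching algorithm and its correctness proof. Our rule never revises a choice, so it needs no augmenting paths.

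The rule itself is a known matching heuristic. It is Tinhofer's \textsc{MinGreedy}~\cite{Tinhofer}, in the one-sided form described by Borodin et al.~\cite{BPS}. Making forced choices first is also the idea behind the Karp--Sipser heuristic~\cite{KS}, and it is familiar from satisfiability with at most two occurrences per variable, which is solvable in linear time~\cite{Tovey}. The observation that, in an orientation, an agent only has to attain the value of her best item is from~\cite[Lemma~1]{MS}; we verify it directly where it is used. What we add is the short argument that the heuristic decides envy-freeness exactly in this model.

\section{Preliminaries}

\paragraph{Model.} A \emph{graphical instance} consists of a simple graph $G=(V,E)$ with $n$ vertices (agents) and $m$ edges (items), together with values $u_i(e)\geq 0$ such that $u_i(e)=0$ unless $i$ is an endpoint of $e$. The graph is given by adjacency lists. Valuations are additive, so $u_i(S)=\sum_{e\in S}u_i(e)$. The instance is \emph{$B$-graphical} if all item values lie in $B$, and \emph{symmetric} if the endpoints of each edge agree on its value.

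An \emph{allocation} is a partition $\Phi=(\Phi_i)_{i\in V}$ of all of $E$ into possibly empty bundles. It is an \emph{orientation} if each edge goes to one of its endpoints. Allocations are not required to be orientations.

\paragraph{Fairness and Welfare Notions.} Agent $i$ \emph{envies} $j$ if $u_i(\Phi_i)<u_i(\Phi_j)$, and $\Phi$ is EF if there is no such pair. It is \emph{envy-free up to any item} (EFX) if $u_i(\Phi_i)\geq u_i(\Phi_j\setminus\{e\})$ for all $i,j$ and all $e\in\Phi_j$. Its \emph{utilitarian welfare} is $\sum_i u_i(\Phi_i)$. The \emph{price of EFX} is the worst-case ratio of the optimal welfare to the best welfare of an EFX allocation.

\section{Envy-Free Allocations by Greedy Picking}

In a binary instance, say that $i$ \emph{likes} $e$ if $u_i(e)=1$. At any moment, the \emph{options} of an agent are the items that she likes and that nobody has picked yet. Initially, every agent who likes some item is \emph{waiting}.

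\begin{quote}
\textbf{Fewest Options First.} While some agent is waiting, call a waiting agent with the fewest options, breaking ties arbitrarily. She picks any one of her options; if she has none, she is \emph{stuck}. Either way, she stops waiting.
\end{quote}

A pick can only be a mistake if there was an alternative. The next lemma says that the first alternative guarantees success for everyone still waiting.

\begin{lemma}\label{lem:safe}
If an agent has at least two options when she is called, then no agent called later is stuck.
\end{lemma}

\begin{proof}
Call a turn \emph{safe} if the called agent has an option and every other waiting agent has at least two. The turn in the statement is safe, because the called agent has the fewest options.

The edge picked in a safe turn is liked by at most one other agent. So afterwards all waiting agents still have at least two options, except possibly for one agent who has exactly one. If this exception exists, she is called next. Hence the next turn, if any, is safe, and by induction so are all later turns. \qed
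\end{proof}

\begin{theorem}\label{thm:main}
Given a $\{0,1\}$-graphical instance, one can find an EF allocation, or decide that none exists, in time $O(n+m)$.
\end{theorem}

\begin{proof}
Run the rule. We show that an EF allocation exists if and only if nobody is stuck.

Suppose nobody is stuck, and give each unpicked edge to either endpoint. Every agent who likes some item now has utility at least $1$. She values any other bundle at most $1$, since its edges are incident to its owner, with whom she shares at most one edge. Agents who like nothing envy nobody. So the allocation is EF.

Suppose instead that the $t$-th agent called is the first to be stuck. By Lemma~\ref{lem:safe}, each of the $t-1$ agents before her picked her only option. Thus every item liked by any of these $t$ agents is among the $t-1$ items picked so far. In any allocation, one of these agents therefore has utility $0$. She likes some item and envies its owner. So no allocation is EF.

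For the running time, keep the waiting agents with $c$ options in a doubly linked list $Q_c$. Scanning $Q_0,Q_1,\dots$ finds the next agent $i$ in time $O(1+\deg i)$, and scanning her edges finds an option within the same bound. A pick moves at most one other agent to a new list. The total is $O(n+m)$. \qed
\end{proof}

This completes the proof of the main theorem. Lemma~\ref{lem:safe} uses only that each item is liked by at most two agents, so the argument reaches a little beyond binary values.

\begin{corollary}\label{cor:d}
Let $d\geq2$ be an integer. The conclusion of Theorem~\ref{thm:main} also holds for $\{0,1,d\}$-graphical instances of maximum degree at most $d$.
\end{corollary}

\begin{proof}
Let $v_i^{\max}$ be the largest value that $i$ has for an item, and now say that $i$ likes $e$ if $u_i(e)=v_i^{\max}>0$. In an orientation, $i$ values each other bundle at most $v_i^{\max}$, so she envies nobody if she holds an item she likes.

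Conversely, suppose that $v_i^{\max}>0$ and that some allocation gives $i$ no item she likes. Her utility is $0$ if $v_i^{\max}=1$. It is at most $\deg i-1<d$ if $v_i^{\max}=d$. In both cases she envies the owner of an item she likes. With these two facts, the proof of Theorem~\ref{thm:main} applies. \qed
\end{proof}

The degree bound cannot be raised unless $\mathrm{P}=\mathrm{NP}$. For $d=2$, the reduction below is essentially that of Li et al.~\cite[Theorem~2]{LSSX}; see also~\cite[Theorem~10]{KNPSV}. We add only the padding for larger $d$.

\begin{theorem}\label{thm:hard}
For every fixed integer $d\geq2$, deciding whether an EF allocation exists is NP-complete for symmetric $\{0,1,d\}$-graphical instances of maximum degree $d+1$.
\end{theorem}

\begin{proof}
Membership in NP is clear. Satisfiability is NP-complete for CNF formulas in which each clause has three distinct literals and each variable occurs exactly twice positively and twice negatively~\cite{BKS}. Given such a formula, add $d-2$ copies of the clause $(x\vee\bar x)$ for each variable $x$. This preserves satisfiability, and each literal now lies in exactly $d$ clauses.

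Create an agent for each literal and for each clause, counting copies separately. Join $x$ to $\bar x$ by a \emph{heavy} edge, worth $d$ to both endpoints. Join each clause to each of its literals by a \emph{light} edge, worth $1$ to both endpoints. The graph is simple and has maximum degree $d+1$.

\paragraph{Forward Direction.} Take a satisfying assignment. Each true literal receives its heavy edge and leaves its light edges to the clauses. Each false literal receives its $d$ light edges. In this orientation, each literal has utility $d$ and values every other bundle at most $d$. Each clause has utility at least $1$ and values every other bundle at most $1$. So the orientation is EF.

\paragraph{Reverse Direction.} Take an EF allocation, and set $x$ to true exactly when agent $x$ holds her heavy edge. Every literal that holds its heavy edge is then true. To avoid envy, each clause must hold the light edge to one of its literals, say $\ell$. Then $\ell$ gets at most $d-1$ from light edges, so it must hold its heavy edge to avoid envy. Thus every clause contains a true literal. \qed
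\end{proof}

\section{EFX and Utilitarian Welfare}

We return to binary values. When some agents are stuck, Lemma~\ref{lem:safe} also controls the bundles that they envy.

\begin{theorem}\label{thm:efx}
Every $\{0,1\}$-graphical instance has an EFX allocation in which each item that somebody likes goes to an agent who likes it, and one can be found in time $O(n+m)$. Hence the price of EFX for utilitarian welfare is $1$ on these instances.
\end{theorem}

\begin{proof}
Run the rule to the end. Give each unpicked item that somebody likes to an agent who likes it. Give the items that nobody likes to a stuck agent, or to any agent if nobody is stuck. This takes time $O(n+m)$. Each item goes to an agent who values it most, so the welfare is optimal.

Every edge that somebody likes goes to an endpoint. As in Theorem~\ref{thm:main}, it follows that only a stuck agent can be envious. If a stuck agent $i$ envies $j$, then $j$ holds an item $e$ that $i$ likes, and $j$ picked it before $i$ was called. By Lemma~\ref{lem:safe}, $e$ was the only option of $j$. So $j$ likes no unpicked item and is not stuck, which gives $\Phi_j=\{e\}$. Removing this item removes the envy. \qed
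\end{proof}

\section{Concluding Remarks}

For binary valuations on simple graphs, one greedy pass yields either an EF allocation or a set of agents who like too few items for one to exist. The absence of parallel edges matters here. If two agents both like three parallel edges, then neither is stuck, yet no allocation is EF. It would be interesting to know whether the multigraph results of~\cite{KNPSV,LSSX} also follow from a picking rule with a comparably short analysis.

\end{document}
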